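# Network Component Analysis with Fewer Samples than Regulators: Generic Identifiability within a Sharp Factor of Two

Claude

*Autonomous unpublished manuscript*

**Abstract**

Network Component Analysis (NCA) recovers hidden regulatory signals and connection strengths from the outputs of a linear network with known zero pattern. The identifiability theorem of Boscolo, Sabatti, Liao and Roychowdhury assumes linearly independent signals, and hence at least as many samples as regulators. We remove this assumption for noise-free data with generic strengths and generic signals. To every pattern we associate an integer $\kappa$, defined by matching numbers, and prove the following. I) With fewer than $\kappa$ samples, the decomposition is not unique up to scaling. II) With at least $\max\{2\kappa-3,\kappa+1\}$ samples, it is globally unique up to scaling whenever it would be so with unlimited data. III) Both bounds are attained for every $\kappa\ge4$. No restriction is placed on fan-in, fan-out or the overlap of target sets. We also show that the topological conditions of the earlier theorem are insufficient as stated.

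**Index Terms**

System identification, Regulatory networks, Sparse matrix factorization, Bipartite matching.

## I. INTRODUCTION

An expression assay reports on thousands of genes, whereas a study may include only a few dozen assays. The transcription factors that drive these genes are not observed, and they often outnumber the experiments. It is therefore important to know how many samples a given network requires before its hidden signals are determined by the data.

NCA [1] models the data as the product of a connectivity matrix with known zeros and a matrix of unknown signals. Boscolo *et al.* [2, Theorem 2] proposed topological conditions for this product to be unique up to scaling when the strengths are random. Their hypothesis of linearly independent signals forces the number of samples $M$ to be at least the number of regulators $L$. Larger networks had to be analyzed through sub-networks.

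Related work falls into two groups. For $M\ge L$ the question is settled. The rank condition of [1], which has a classical counterpart in factor analysis [3], becomes a matching condition for generic strengths; see Fritzilas *et al.* [4].

For $M<L$, Galbraith *et al.* [5] exploited the small number of regulators per gene to formulate a criterion that is checked during the numerical iteration. Sitharam *et al.* [6] studied the same equations as incidence constraints. They stated a sparsity and labeling criterion for local uniqueness, when constraints and unknowns are equal in number and the data are in general position. Further sufficient conditions use many data points on each support [7], or the successive completion of rank-one terms [8]. We know of no earlier combinatorial quantity that determines the required sample size, for all networks, within a constant factor.

This paper provides such a quantity and finds the best constant for it. Section II describes the model, and Section III states the main theorem. Section IV shows that the bounds are attained, and Section V gives a procedure for testing a network. The proofs are in the Appendix.

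Two ideas in the proofs are adapted from other fields. Comparing two solutions through their common tangent space is familiar from global rigidity [9] and tensor identifiability [10]. Extracting a fixed subspace from a sequence of dimensions that stops changing is the principle behind the stationarity lemmas of Ådlandsvik [11] and of Taveira Blomenhofer and Casarotti [12]. We prove the version needed here, and apply both ideas along a decreasing sequence of sub-models.

## II. THE MODEL

We consider $N$ genes, $L$ regulators and $M$ samples, related by

$$E=AP. \tag{1}$$

The matrix $A$ (size $N\times L$, rows $a_i$) contains the strengths. The matrix $P$ (size $L\times M$, rows $p_j$) contains the signals.

The *pattern* specifies the set $S_i$ of regulators of each gene $i$, or equivalently the set $C_j$ of targets of each regulator $j$. All these sets are assumed nonempty. Let $\mathcal A$ be the linear space of $N\times L$ matrices that vanish outside the pattern. We write $[N]=\{1,\dots,N\}$, $A_I$ for the rows indexed by $I\subseteq[N]$, and $\operatorname{col}$ for column space.

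*Definition 1 (Essential Uniqueness):* A *decomposition* of $E$ is a pair $(\tilde A,\tilde P)$ with $\tilde A\in\mathcal A$ and $\tilde A\tilde P=E$. The pair $(A,P)$ is *essentially unique* if every decomposition equals $(AD,D^{-1}P)$ for some nonsingular diagonal matrix $D$.

Competing decompositions may be complex, rank deficient, or have additional zeros. Every non-uniqueness statement below is witnessed by a real decomposition.

*Definition 2 (Generic Pair):* The real pair $(A,P)$ is *generic* if the free entries of $A$ and the entries of $P$ are algebraically independent over $\mathbb Q$.

A pair drawn from any joint density is generic with probability one. In particular, the signals may be strongly correlated.

## III. NETWORK IDENTIFIABILITY CRITERIA

For $I\subseteq[N]$, let $r(I)$ be the size of a maximum matching between the genes in $I$ and their regulators. Every $\tilde A\in\mathcal A$ satisfies $\operatorname{rank}\tilde A_I\le r(I)$, with equality for generic strengths [13]. The known result for independent signals can then be stated as follows [1], [4].

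*Theorem 1 (Independent Signals):* Let $A$ have generic free entries and let $P$ have rank $L$. Then $(A,P)$ is essentially unique if and only if

$$r([N])=L\quad\text{and}\quad r([N]\setminus C_j)=L-1\ \text{ for all } j. \tag{2}$$

In [2, Theorem 2], condition (2) is replaced by three requirements: $N\ge L$, at least $L-1$ zeros per column, and no column support contained in another. These do not suffice. The six genes with regulator sets

$$\{1\},\ \{1,2\},\ \{1,3\},\ \{2,3\},\ \{4\},\ \{4\}$$

meet all three. However, a combination of columns 2 and 3 that cancels on the fourth gene can be added to column 1 without violating the pattern. We therefore start from (2).

*Definition 3 (Sample Index):* For $I\subseteq[N]$, put

$$\alpha(I)=\sum_{j=1}^L\big(r(I)-r(I\setminus C_j)\big)+\sum_{i\notin I}|S_i|,\qquad \beta(I)=r(I)+N-|I|,$$

and let $\alpha_0=\alpha([N])$ and $\beta_0=\beta([N])$. The *sample index* $\kappa$ is the least positive integer $m$ such that

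$$\alpha(I)-\alpha_0\le m\,\big(\beta(I)-\beta_0\big) \tag{3}$$

for every $I\subseteq[N]$.

The index depends only on the pattern, and it is always finite (Appendix A). Under (2) we have $\alpha_0=\beta_0=L$.

*Theorem 2 (Identifiability from Few Samples):* Let $(A,P)$ be a generic pair with an arbitrary pattern.

- i) If $M<\kappa$, there are real decompositions arbitrarily close to $(A,P)$ with $\operatorname{col}\tilde A\not\subseteq\operatorname{col}A$.
- ii) If $M\ge\max\{2\kappa-3,\kappa+1\}$, every decomposition satisfies $\operatorname{col}\tilde A\subseteq\operatorname{col}A$.

With independent signals, $\operatorname{col}A$ is simply $\operatorname{col}E$. In part (ii), the data may span a much smaller space, and the pattern forces the rest.

*Corollary 1:* Let $(A,P)$ be generic.

- a) If $M<\kappa$, the pair is not essentially unique.
- b) If $M\ge\max\{2\kappa-3,\kappa+1\}$, the pair is essentially unique if and only if (2) holds.
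- c) Let $M$ be as in (b), and let $r([N])=L$. The signal $p_j$ is determined up to scaling if and only if, for each $k\ne j$, every maximum matching of the genes in $[N]\setminus C_k$ covers $j$.

Part (b) replaces the requirement $M\ge L$ by one that is within a factor of two of necessary for every network. Part (c) identifies the recoverable signals even when the network as a whole is not identifiable.

Inequality (3) has the following interpretation. Suppose that the column space of $A_I$ were revealed. Then $\alpha(I)$ parameters of $A$ would remain, and every sample would lie in a known space of dimension $\beta(I)$. Of these parameters, $\alpha_0$ do not affect $\operatorname{col}A$. Each sample supplies at most $\beta(I)-\beta_0$ conditions on the others. Under (2), the choice $I=\emptyset$ gives the usual parameter count for (1). The theorem shows that these counts, taken over all $I$, account for every obstruction up to a factor of two in $M$.

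## IV. EXAMPLES AND SHARPNESS

### A. Simpler Counts Do Not Suffice

Fix $s\ge2$. Take regulators $t_1,\dots,t_s$ and disjoint sets $K_1,\dots,K_s$ of $s-1$ further regulators each, so that $L=s^2$. The network has:

- one gene regulated by $k$ alone, for each $k\in K_1\cup\dots\cup K_s$;
- $s$ genes regulated by $\{t_l\}\cup K_l$, for each $l$;
- one last gene regulated by $\{t_1,\dots,t_s\}$.

Condition (2) holds, and the fan-in is at most $s$. A gene imposes $M-|S_i|$ equations on the signals, and a signal has $M-1$ degrees of freedom up to scale. Already for $M=s+1$, every regulator can be assigned its own genes supplying $M-1$ equations.

Now let $I$ consist of all genes but the last. Then $\beta(I)=L+1$ and $\alpha(I)=2s(s-1)+s+s=2L$. Hence $\kappa\ge s^2$. Thus fan-in, condition (2) and the count of equations can together underestimate the sample size by an unbounded factor.

### B. Both Bounds Are Attained

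*Theorem 3 (Sharpness):* For every $m\ge4$, there are two families of patterns satisfying (2), with $\kappa=m$ and arbitrarily many regulators, such that:

- i) in the first family, generic pairs are essentially unique for $M=m$;
- ii) in the second, no generic pair is essentially unique for $M\le2m-4$.

The constructions are given in Appendix F.

## V. NETWORK TESTING FRAMEWORK

Definition 3 involves all sets of genes. For a proposed value of $m$, the following procedure selects a single set that it suffices to examine.

For $I\subseteq[N]$ and a matrix $P$ with $n$ columns, define

$$U_I=\{x\in\mathbb C^N: x_I\in\operatorname{col}A_I\},\qquad \mathcal A_I=\{D\in\mathcal A:\operatorname{col}D\subseteq U_I\},$$

$$\mathcal T_I(P)=\{DP+AQ: D\in\mathcal A_I,\ Q\in\mathbb C^{L\times n}\}.$$

Let $e_i$ be the $i$th unit column vector of $\mathbb C^N$. Take a generic pair $(A,P')$ with $m$ samples. A gene $i\notin I$ is *overdetermined relative to $I$* if $e_iy\notin\mathcal T_I(P')$ for some row vector $y$ of length $m$. This is a generic rank condition, so it depends only on the pattern, $m$, $I$ and $i$.

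Start with $I=\emptyset$. Add one overdetermined gene at a time, recomputing $\mathcal T_I(P')$, until none remains. Call the final set $I^*$.

*Proposition 1:* If $I^*$ satisfies (3), then for every generic pair with $M\ge\max\{2m-3,m+1\}$, all decompositions satisfy $\operatorname{col}\tilde A\subseteq\operatorname{col}A$.

If $I^*$ violates (3), then $\kappa>m$, and $I^*$ certifies that $m$ samples are insufficient. This certificate can be checked with $O(L)$ maximum matchings. The procedure itself uses $O(N^2)$ generic rank computations. Theorem 2(ii) is the case $m=\kappa$ of the proposition.

## VI. DISCUSSION

For generic noise-free data, the sample requirement of NCA is governed by a density of the network. The index of a disjoint union, for example, is the largest index of its parts, however many parts there are. Theorem 2 applies equally to networks with global regulators and to networks in which many genes share their regulators. Its negative part also holds when the signs of the connections are known, since the competing decompositions are arbitrarily close to the true one.

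The results have limits. When $M<L$, they concern almost all signals rather than all signals. They establish uniqueness, but give no error bound under noise and no convergence guarantee for a fitting algorithm. We give no polynomial-time method for computing $\kappa$ exactly. Finally, Theorem 3 shows that $\kappa$ alone cannot locate the threshold of an individual network more precisely when $\kappa\ge4$.

## APPENDIX

Throughout, $F$ is the field generated over $\mathbb Q$ by the entries of $A$. A signal matrix is called generic if its entries are algebraically independent over $F$. We write $u_k$ for the $k$th unit row vector of length $L$.

### A. The Sub-Models

By definition,

$$U_I=\operatorname{col}A+\operatorname{span}\{e_i:i\notin I\},\qquad \dim U_I=\beta(I). \tag{4}$$

The vectors of $\operatorname{col}A_I$ that vanish outside $C_j$ form a space of dimension $r(I)-r(I\setminus C_j)$. Summing over the columns, and adding the free entries in the rows outside $I$, gives $\dim\mathcal A_I=\alpha(I)$.

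Equation (4) shows that $\beta(I)\ge\beta_0$. If equality holds, then $U_I=\operatorname{col}A$ and $\alpha(I)=\alpha_0$. Hence $\kappa$ is finite.

*Lemma 1:* Let $P$ be generic with $n$ columns. Consider the multiplication map $\mathcal A_I\times\mathbb C^{L\times n}\to\mathbb C^{N\times n}$, and let $Z$ be the Zariski closure of its image.

- a) $AP$ is a smooth point of $Z$, with tangent space $\mathcal T_I(P)$.
- b) Every irreducible component of the fiber over $AP$ has dimension $\alpha(I)+Ln-\dim\mathcal T_I(P)$. The pairs with $\operatorname{rank}\tilde A=\beta_0$ are dense in each component.

*Proof:* Let $K\subseteq F$ be the field generated by the ratios of the Plücker coordinates of $\operatorname{col}A_I$. The space $\mathcal A_I$ is defined over $K$.

The map $\tilde A\mapsto\operatorname{col}\tilde A_I$ is defined over $\mathbb Q$ on the open subset of $\mathcal A$ where $\operatorname{rank}\tilde A_I=r(I)$. Its fiber through the generic point $A$ is a dense open subset of $\mathcal A_I$. By the theorem on fiber dimensions, $F$ has transcendence degree $\alpha(I)$ over $K$. Therefore $(A,P)$ is a generic point of $\mathcal A_I\times\mathbb C^{L\times n}$ over $K$.

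We now use standard facts about a dominant morphism $X\to Z$ of irreducible varieties in characteristic zero [14]. A generic point maps to a smooth point, and the differential there is onto the tangent space. The fiber through it has pure dimension $\dim X-\dim Z$. A proper closed subset of $X$ defined over the ground field meets this fiber in smaller dimension.

Here the image of the differential is $\mathcal T_I(P)$, and the condition $\operatorname{rank}\tilde A<\beta_0$ defines a proper closed subset over $K$. Both claims follow. ∎

### B. Proof of Theorem 2(i)

Choose $I$ violating (3) for $m=M$. The differential $(D,Q)\mapsto DP+AQ$ sends pairs with $D\in\mathcal A_I$ to matrices with columns in $U_I$. All these spaces are defined over $\mathbb R$. The kernel of the differential on the full real parameter space therefore has dimension at least

$$\alpha(I)+LM-M\beta(I)>\alpha_0+M(L-\beta_0). \tag{5}$$

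The rank of the differential is maximal at a generic pair, so it is constant nearby. Thus the real decompositions near $(A,P)$ form a manifold whose dimension is at least the left side of (5).

Consider those nearby decompositions with $\operatorname{col}\tilde A\subseteq\operatorname{col}A$. The matrix $\tilde A$ lies in $\mathcal A_{[N]}$ and has rank $\beta_0$. Given $\tilde A$, the matrix $\tilde P$ lies in an affine space of dimension $M(L-\beta_0)$. These decompositions form a semialgebraic set of dimension at most the right side of (5). They cannot fill any neighborhood of $(A,P)$ in the manifold. ∎

### C. A Stationarity Lemma

Fix $I$ and a gene $i\notin I$. For any $n\ge1$ and $P\in\mathbb C^{L\times n}$, put

$$Y(P)=\{y\in\mathbb C^{1\times n}:e_iy\in\mathcal T_I(P)\}.$$

Since $e_iu_k\in\mathcal A_I$ for $k\in S_i$, we have

$$p_k\in Y(P)\qquad(k\in S_i). \tag{6}$$

For every matrix $R$ with $n$ rows, multiplication on the right gives

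$$Y(P)R\subseteq Y(PR), \tag{7}$$

with equality if $R$ is invertible. By Gaussian elimination, for generic $P$ the space $Y(P)$ has a fixed dimension $d(n)$ and a basis given by rational functions of $P$ over $F$. By (6), $d(n)\ge1$.

*Lemma 2:* Suppose that $d(m)<m$. Then $d(m)\ge d(m+1)\ge\cdots$. If $d(n)=d(n+1)$ for some $n\ge m$, there is a subspace $\Lambda\subseteq\mathbb C^{1\times L}$, defined over $F$, such that:

- a) $\dim\Lambda=d(n)$, and $u_k\in\Lambda$ for all $k\in S_i$;
- b) $Y(P)\subseteq\Lambda P$ for every generic $P$ with more than $n$ columns.

*Proof:* For generic $P$ with $n$ columns, $Y(P)$ projects bijectively onto any chosen $d(n)$ coordinates. Indeed, $Y(P)R=Y(PR)$ has this property for a suitable invertible rational matrix $R$, and $PR$ is again generic. The relevant minor is therefore a nonzero rational function, which cannot vanish at a generic point.

Deleting a column and applying (7) now gives $\min\{d(n+1),n\}\le d(n)$. This proves the monotonicity by induction from $n=m$.

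Suppose that $d:=d(n)=d(n+1)$ with $n\ge m$, so that $d<n$. Write a generic matrix with $n+1$ columns as $P=(B,x_1,\dots,x_h)$, where $B$ has $d$ columns and $h\ge2$. Then

$$Y(P)=\{(\eta,\eta v_1,\dots,\eta v_h):\eta\in\mathbb C^{1\times d}\},$$

where the column vectors $v_l$ are rational functions of $P$ over $F$.

Deleting $x_{l'}$ maps $Y(P)$ injectively into the space associated with the shortened matrix. Both spaces have dimension $d$, so this map is onto. Hence $v_l$ does not depend on $x_{l'}$ for $l'\ne l$. Applying (7) to column permutations, we obtain $v_l=v(B,x_l)$ for a single rational function $v$.

Apply (7) to the operation that adds $x_2$ to $x_1$. It gives

$$v(B,x_1+x_2)=v(B,x_1)+v(B,x_2).$$

Differentiation shows that an additive rational function is linear. Thus $v(B,x)=G(B)x$ for a $d\times L$ matrix $G(B)$ with entries in $F(B)$. Adding a column of $B$ to $x_1$ shows in the same way that $G(B)B$ is the identity. Consequently

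$$Y(P)=\Lambda(B)P,$$

where $\Lambda(B)$ is the $d$-dimensional row space of $G(B)$. More precisely, the element of $Y(P)$ with coordinates $\eta$ on the columns of $B$ is $\eta G(B)P$.

We next show that $\Lambda(B)$ is constant. Let $B'$ be obtained by replacing one column of $B$ with $x_1$, and let $\lambda$ be a row of $G(B)$. By permutation of columns, the preceding description also holds with $B'$ in place of $B$. Applied to $\lambda P\in Y(P)$, it gives

$$\lambda P=\lambda B'G(B')P.$$

Read this equation in the column $x_2$, which is generic over $F(B,x_1)$. It follows that $\lambda=\lambda B'G(B')\in\Lambda(B')$. Hence $\Lambda(B)=\Lambda(B')$. So $\Lambda(B)$ does not depend on any column of $B$, and it is a constant subspace $\Lambda$ defined over $F$.

For $k\in S_i$, equation (6) gives $u_kP=u_kBG(B)P$. Reading the column $x_1$ yields $u_k=u_kBG(B)\in\Lambda$. This proves (a).

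Finally, let $P$ be generic with at least $n+1$ columns, and let $B$ be its first $d$ columns. Take $y\in Y(P)$, with first $d$ coordinates $\eta$. Restrict to $B$ and any $h$ other columns. By (7), the coordinate of $y$ at any such column $x$ is $\eta G(B)x$. Thus $y=\eta G(B)P\in\Lambda P$. ∎

### D. Proof of Proposition 1 and Theorem 2(ii)

Fix a generic pair with $M\ge\max\{2m-3,m+1\}$, and let $P'$ consist of the first $m$ columns of $P$. By genericity, the map $\lambda\mapsto\lambda P$ is injective on every subspace defined over $F$ of dimension at most $M$.

Call a gene $i$ *confined* if there is a subspace $\Lambda_i\subseteq\mathbb C^{1\times L}$, defined over $F$, such that:

- $\dim\Lambda_i\le m-1$, and $u_k\in\Lambda_i$ for all $k\in S_i$;
- every decomposition of $E$ has $\tilde p_k\in\Lambda_iP$ for all $k\in S_i$.

*Step 1: If all genes in $I$ are confined, every decomposition has $\tilde A\in\mathcal A_I$.*

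Fix a decomposition. For $i\in I$ and $k\in S_i$, write $\tilde p_k=\lambda_{ik}P$ with $\lambda_{ik}\in\Lambda_i$. If $k$ also regulates $i'\in I$, then $\Lambda_i$ and $\Lambda_{i'}$ both contain $u_k$. Therefore

$$\dim(\Lambda_i+\Lambda_{i'})\le2m-3\le M,$$

and injectivity gives $\lambda_{ik}=\lambda_{i'k}$. Let $X$ be the $L\times L$ matrix whose $k$th row is this common vector, or zero if $k$ has no target in $I$.

For $i\in I$, both $\tilde a_iX$ and $a_i$ lie in $\Lambda_i$, and

$$\tilde a_iXP=\tilde a_i\tilde P=a_iP.$$

Hence $\tilde A_IX=A_I$. Since $\operatorname{rank}\tilde A_I\le r(I)=\operatorname{rank}A_I$, the matrices $\tilde A_I$ and $A_I$ have the same column space. Thus $\tilde A\in\mathcal A_I$.

*Step 2: If all genes in $I$ are confined, so is any gene $i$ that is overdetermined relative to $I$.*

Take any decomposition and any $k\in S_i$. By Step 1, $\tilde A+\tau e_iu_k\in\mathcal A_I$ for all scalars $\tau$. Multiplying by $\tilde P$ shows that the line $E+\tau e_i\tilde p_k$ lies in the variety $Z$ of Lemma 1. Its direction is tangent to $Z$ at $E$. In the notation of Appendix C, this means

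$$\tilde p_k\in Y(P). \tag{8}$$

As $i$ is overdetermined, $d(m)<m$. By (6), this implies $|S_i|\le m-1$.

If $d(n)=d(n+1)$ for some $n$ with $m\le n<M$, then Lemma 2 and (8) show that $i$ is confined. Otherwise the dimension drops at every step, and

$$d(M)\le(m-1)-(M-m)\le2.$$

In that case take $\Lambda_i=\operatorname{span}\{u_k:k\in S_i\}$. If $|S_i|\ge2$, then (6) forces $Y(P)=\Lambda_iP$, and (8) applies. If $S_i=\{k\}$, the equation $\tilde a_{ik}\tilde p_k=a_{ik}p_k\ne0$ gives $\tilde p_k\in\Lambda_iP$ directly.

*Step 3: Finitely many candidate spaces remain.*

Put $I=I^*$. By Steps 1 and 2 and induction along the procedure, every decomposition of $E$ has $\tilde A\in\mathcal A_I$.

No gene is overdetermined relative to $I$. By (4), $\mathcal T_I(P')$ therefore consists of all $N\times m$ matrices with columns in $U_I$. Let

$$\Phi=\{(\tilde A,\tilde P')\in\mathcal A_I\times\mathbb C^{L\times m}:\tilde A\tilde P'=AP'\}.$$

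Lemma 1(b) and (3) give

$$\dim\Phi=\alpha(I)+Lm-m\beta(I)\le\alpha_0+m(L-\beta_0). \tag{9}$$

In each irreducible component of $\Phi$, choose a point that lies in no other component and has $\operatorname{rank}\tilde A=\beta_0$. This is possible by Lemma 1(b). Put $W=\operatorname{col}\tilde A\subseteq U_I$. The matrices of $\mathcal A$ with columns in $W$ form a linear space of dimension

$$\sum_j\big(\beta_0-\operatorname{rank}\tilde A_{[N]\setminus C_j}\big)\ge\alpha_0.$$

Those with column space exactly $W$ form a dense open subset. For each of them, the signal matrices that reproduce $AP'$ form an affine space of dimension $m(L-\beta_0)$.

We obtain an irreducible subset of $\Phi$ through the chosen point, of dimension at least the right side of (9). It is therefore dense in the chosen component. Hence the closed condition $\operatorname{col}\tilde A\subseteq W$ holds on that whole component.

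Thus there are finitely many spaces $W_1,\dots,W_q$ of dimension $\beta_0$ such that every point of $\Phi$ has $\operatorname{col}\tilde A\subseteq W_l$ for some $l$. Each $W_l$ is the span of the columns of all matrices $\tilde A$ in one component. It is therefore defined over the algebraic closure of $F(P')$.

*Step 4: One further sample selects the true space.*

Let $x$ be column $m+1$ of $P$, and take any decomposition of $E$. Its restriction to the first $m$ samples belongs to $\Phi$. Hence, for some $l$,

$$Ax\in\operatorname{col}\tilde A\subseteq W_l.$$

The vector $x$ is generic over the algebraic closure of $F(P')$. So the linear space $\{z:Az\in W_l\}$, which contains $x$, must be all of $\mathbb C^L$. Thus $\operatorname{col}A\subseteq W_l$, and equality follows from the dimensions. We conclude that $\operatorname{col}\tilde A\subseteq\operatorname{col}A$.

This proves Proposition 1. Taking $m=\kappa$ proves Theorem 2(ii). ∎

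### E. Proof of Corollary 1

Part (a) follows from Theorem 2(i), since scaling preserves the column space.

For (b) and (c), note that $M\ge2$. If $r([N])<L$, adding a nonzero real null vector of $A$ to a column of $P$ destroys essential uniqueness. Assume therefore that $r([N])=L$.

By Theorem 2(ii), every decomposition has $\tilde A=AX$ and $X\tilde P=P$ for some $X$. The pattern requires column $k$ of $X$ to lie in

$$\mathcal N_k=\ker A_{[N]\setminus C_k},$$

a space that contains $u_k^T$. Conversely, for real $c\in\mathcal N_k$ and small $\tau$, the matrix $X=\mathrm{Id}+\tau cu_k$ gives a decomposition $(AX,X^{-1}P)$.

If (2) holds, each $\mathcal N_k$ is spanned by $u_k^T$. Then $X$ is diagonal, and it is nonsingular because $P$ has no zero row. If (2) fails, the converse construction gives a nondiagonal $X$. This proves (b).

For (c), suppose that $c_j=0$ for all $c\in\mathcal N_k$ and all $k\ne j$. Then $X_{jj}\tilde p_j=p_j$ in every decomposition. If instead some such $c_j$ is nonzero, the converse construction adds a nonzero multiple of $p_k$ to $p_j$, which changes its direction. Finally, $c_j$ vanishes on $\mathcal N_k$ exactly when deleting column $j$ lowers the rank of $A_{[N]\setminus C_k}$. This is the stated matching condition. ∎

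### F. Proof of Theorem 3

The functions $\alpha$ and $\beta$ are additive over disjoint unions, and (1) separates over the parts. Taking disjoint copies therefore preserves (2), the index and the uniqueness properties. It suffices to construct one pattern of each kind.

*i)* Take $L=m$ and the $m+1$ genes

$$\{1\},\ \{1,2\},\ \{2,3\},\ \dots,\ \{m-1,m\},\ \{m\}.$$

Condition (2) holds, so Theorem 1 gives essential uniqueness for $M=m$. By Corollary 1(a), $\kappa\le m$. Since $\alpha(\emptyset)=2m$ and $\beta(\emptyset)=m+1$, we also have $\kappa\ge m$.

*ii)* Take a regulator $0$ and disjoint sets $K_1,K_2$ of $m-2$ further regulators each, so that $L=2m-3$. Use the gene types

$$\{0\}\cup K_1,\qquad\{0\}\cup K_2,\qquad\{k\}\quad(k\in K_1\cup K_2),$$

with $L(L+m)$ genes of each type. Every set of genes containing all types satisfies (2). In particular, inequality (3) reads

$$\sum_j\big(r(I)-r(I\setminus C_j)\big)-L+m\big(L-r(I)\big)\le\sum_{i\notin I}\big(m-|S_i|\big).$$

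Each term on the right is at least one. If $I$ contains all types, the left side is zero. Otherwise the right side is at least $L(L+m)$, which bounds the left side. Hence $\kappa\le m$.

Let $M=2m-4$, and put $V_l=\operatorname{span}\{p_k:k\in\{0\}\cup K_l\}$ for $l=1,2$. Both spaces have dimension $m-1$, so their intersection has dimension at least two. Replace $p_0$ by a nearby real vector of $V_1\cap V_2$ that is not proportional to it. Both spans are unchanged, so the strengths can be adjusted to reproduce $E$. The pair is therefore not essentially unique.

If $\kappa\le m-1$, then $\max\{2\kappa-3,\kappa+1\}\le2m-4$, contradicting Corollary 1(b). Thus $\kappa=m$.

Finally, $A$ has full column rank, so the new strength matrix is not a rescaling of $A$. Deleting samples then gives non-uniqueness for every smaller $M$. ∎
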